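# Generating Adversarial Disturbances with Minimax Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online generation of disturbances that maximize the quadratic cost of a controlled linear system. Ghai, Snyder, Majumdar and Hazan (2020) gave a generator whose regret is $\tilde O(\sqrt T)$ times a polynomial in the dimensions, and asked for lower bounds and algorithms that attain them. We determine the minimax regret up to an absolute constant. For a given disturbance budget, it grows with the state dimension only as $\sqrt{\log d_x}$, has no factor of $\log T$, and does not depend on the number of policy parameters. A polynomial-time algorithm attains it. The algorithm maintains the first two moments of a random policy, and rounds them so that the correlations between different rounds are nearly preserved. It also gives the optimal regret for the online trust region problem with memory.

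## 1 Introduction

Testing a controller calls for disturbances under which it performs badly. Ghai et al. (2020) posed the search for such disturbances as an online learning problem. A generator drives the system $x_{t+1}=Ax_t+Bu_t+Cw_t$ through $w_t$, observes the controls, and collects the controller's cost as its reward. It competes with the best policy that is linear in the last $H$ controls. Since a convex quadratic is being maximized, the problem is non-convex.

Their main theorem bounds the regret by $\tilde O(\mathrm{poly}(\mathcal L)\sqrt T)$, where $\mathcal L$ is the sum of the dimensions and system constants. The underlying estimate contains the factor $(d_xd_u)^{5/2}H^4$. Here $H$ is of order $\gamma^{-1}\log T$, and $\gamma$ is the stability margin.

**Statement of Contributions.** Let $W$ be the disturbance budget and $C_u$ the bound on the controls. Let $\xi,\kappa,\beta$ be the cost and system constants of Sec. 2.4. We prove that the minimax regret is

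$$\Theta\Big(\frac{\xi\kappa^2\beta^2}{\gamma^{5/2}}\;W\big(W\sqrt{\log d_x}+C_u\big)\sqrt T\Big).\tag{1}$$

The upper bound (Thm. 6) holds for all parameter values and is attained in polynomial time. For the comparator class of Ghai et al., it replaces $(d_xd_u)^{5/2}H^4$ by $H\gamma^{-5/2}\sqrt{\log d_x}$. The lower bound (Thm. 8) holds for $d_x\ge6$ and $\gamma\le 1/2$, once $T$ exceeds a constant multiple of $H+\gamma^{-1}\log d_x$. For the online trust region (OTR) problem with memory in dimension $d$, we reduce the factor $d^{5/2}$ to $d$ and prove a matching lower bound (Cor. 5).

Two points of scope should be noted. First, the controls and costs must not depend on the generator's random choices. The earlier theorem also needs this, because otherwise every generator can be forced into linear regret (Prop. 9). Second, the lower bound uses a general matrix $C$. For $C=I$ we show that $\sqrt{T\log d_x}$ is still optimal, but we do not settle the exponent of $\gamma$.

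### 1.1 Related Work

**Regret minimization for online control.** Agarwal et al. (2019) reduce control with convex costs to learning with memory, where slowly changing decisions suffice (Anava et al., 2015). Kumar et al. (2023) obtain tight bounds for convex losses with unbounded memory. Xu (2026) relates control with convex costs to learning with switching costs. Cohen et al. (2018) use a semidefinite relaxation for online linear-quadratic control. These results concern the minimization of convex costs. Our lower bounds use random signs that are constant on blocks of rounds, as in Altschuler and Talwar (2018) and Kumar et al. (2023).

**Non-convex online control.** Ghai et al. (2020) build on non-convex Follow-the-Perturbed-Leader (Suggala and Netrapalli, 2020), whose guarantee is polynomial in the dimension. Perturbed-leader methods were later applied to obstacle avoidance (Snyder et al., 2023) and to steady-state benchmarks (Hebbar et al., 2026). One could instead run a low-switching experts algorithm (Geulen et al., 2010) on a net of policies. That takes exponential time, and its bound still grows as the square root of the number of parameters. We know of no earlier bound for the present problem that is logarithmic in the dimension.

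**Online learning and the trust region problem.** The trust region problem has an exact convex relaxation (Ben-Tal and Teboulle, 1996). Without memory or linear terms, its online version is online PCA, where $O(\sqrt{T\log d})$ regret is known (Warmuth and Kuzmin, 2008). Cheaper methods come close to or attain this rate (Allen-Zhu and Li, 2017; Carmon et al., 2019; Buzaglo et al., 2026). Pacchiano et al. (2019) allow linear terms but no memory. With memory, the reward contains products of decisions from different rounds, so a good marginal distribution in each round is not enough.

We use several known devices:

- polynomial potentials (Cesa-Bianchi and Lugosi, 2006);
- weighting a random vector by its squared length, as in the Scrooge ensemble (Jozsa et al., 1994);
- splitting a point along a chord, which is related to the decomposition of Sturm and Zhang (2003);
- rejection sampling from a shared stream (Kleinberg and Tardos, 2002; Holenstein, 2007).

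The new ingredients are the dimension-free estimates of Lems. 2 and 3, and the telescoping costs behind Thm. 8.

## 2 Setting and Background

### 2.1 Notation

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle P,X\rangle=\operatorname{tr}(P^\top X)$. The positive part of a symmetric matrix $Y$ is $Y_+$. For an integer $k\ge2$ we use the matrix norm

$$\|P\|_{(k)}=\big(\|P\|^2+4^{-k}\|P\|_F^2\big)^{1/2}.$$

### 2.2 Setting

The known system is

$$x_{t+1}=Ax_t+Bu_t+Cw_t,\qquad x_1=0,$$

with $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$ and $w_t\in\mathbb R^{d_w}$. We set $u_t=0$ for $t\le0$.

In round $t$ the generator sees a feature vector $v_t\in\mathbb R^{d_v}$ and plays $w_t=M_tv_t$, where $\|M_t\|_F\le D$. It then observes $u_t,Q_t,R_t$ and earns $c_t(x_t,u_t)=x_t^\top Q_tx_t+u_t^\top R_tu_t$. Let $x_t^M$ be the state produced by a fixed matrix $M$ under the same controls. The regret is

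$$\mathrm{Regret}_T=\max_{\|M\|_F\le D}\sum_{t=1}^Tc_t(x_t^M,u_t)-\mathbb E\sum_{t=1}^Tc_t(x_t,u_t).$$

### 2.3 Comparator class

The choice $v_t=(u_{t-1},\dots,u_{t-H})$ gives the class $\Pi_{D,H}$ of control-disturbance generators used by Ghai et al. Our upper bound allows arbitrary features. For example, a constant coordinate adds a bias term.

### 2.4 Assumptions

**Assumption A (Bounded inputs).** $\|u_t\|\le C_u$ and $D\|v_t\|\le W$. For $\Pi_{D,H}$ we take $W=D\sqrt H\,C_u$.

**Assumption B (Stable dynamics).** $\|B\|,\|C\|\le\beta$, and $\|A^j\|\le\kappa(1-\gamma)^j$ for all $j\ge0$, where $\gamma\in(0,1)$. We write $\Gamma=\kappa\beta/\gamma$.

**Assumption C (Bounded costs).** $0\preceq Q_t\preceq\xi I$ and $\|Q_t\|_F^2\le r\xi^2$. The value $r=d_x$ is always valid.

**Assumption D (Oblivious sequence).** The sequence $(u_t,v_t,Q_t,R_t)$ is arbitrary and unknown, but fixed before play.

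For $\Pi_{D,H}$, Assumptions A–C follow from those of Ghai et al.

## 3 Online Trust Region With Memory

We first choose the moments of a random decision (Sec. 3.1) and then sample a decision with those moments (Sec. 3.2). Sec. 3.3 combines the two steps. The proofs are in Apps. A–C.

### 3.1 A smoothed trust region problem

A *moment pair* $(m,V)$ consists of $m\in\mathbb R^d$ and a $d\times d$ matrix $V\succeq0$ with $\|m\|^2+\|V\|_F^2=1$. It represents a random unit vector with mean $m$ and second moment $X=mm^\top+V^2$.

Fix an integer $k\ge2$, a symmetric matrix $S$ and a vector $s$. For $\lambda>\lambda_{\max}(S)-2k$, define

$$Y=S-\lambda I,\qquad N=Y_+/k,\qquad K=(2kI-Y)^{-1},\qquad V=N^k,\qquad m=Ks.\tag{2}$$

**Lemma 1.** *Exactly one $\lambda$ makes $(m,V)$ a moment pair. We call this pair $\mathrm{Smooth}(S,s)$. Moreover, there is a $C^1$ function $\Phi(S,s)$ such that:*

1. *its derivative in the direction $(G,p)$ is $\langle G,X\rangle+2p^\top m$;*
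2. *$\Phi(0,0)\le0$;*
3. *$z^\top Sz+2s^\top z\le\Phi(S,s)+2k$ for every unit vector $z$.*

**Lemma 2.** *Let $(m,V)=\mathrm{Smooth}(S,s)$ and $(m',V')=\mathrm{Smooth}(S+G,s+p)$, where $G$ is symmetric and $\|G\|_{(k)}+\|p\|/\sqrt k\le\delta$. Then*

$$\|m-m'\|\le4\delta/\sqrt k,\qquad\|Vm-V'm'\|\le9\delta,$$

*and for every $d\times d$ matrix $P$,*

$$\max\big\{|\langle P,VV'-V'^2\rangle|,\ |\langle P,V^2-V'^2\rangle|\big\}\le16\,\delta\,\|P\|_{(k)}.$$

### 3.2 Rounding with shared randomness

Draw once an i.i.d. stream $(\varepsilon^{(i)},\theta^{(i)})_{i\ge1}$, uniform on $\{\pm1\}^d\times[0,2d]$. Given a moment pair, let $\sigma=\|V\|_F$. If $\sigma=0$, set $\mathrm{Round}(m,V)=m$. Otherwise define the following functions of $\varepsilon\in\{\pm1\}^d$:

$$y=V\varepsilon,\quad q=\frac{\|y\|^2}{\sigma^2},\quad\phi=\operatorname{arsinh}\frac{m^\top y}{\sigma\|y\|},\quad\zeta=\sigma e^{-\phi}\frac y{\|y\|},\quad\omega=q\,(1+\tanh\phi).\tag{3}$$

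When $y=0$, take $\phi=0$ and $\zeta=0$. Let $i$ be the first index with $\theta^{(i)}<\omega(\varepsilon^{(i)})$, and set $\mathrm{Round}(m,V)=m+\zeta(\varepsilon^{(i)})$. This is the point where the ray from $m$ in direction $y$ meets the unit sphere.

**Lemma 3.** *The point $z=\mathrm{Round}(m,V)$ satisfies $\|z\|=1$, $\mathbb Ez=m$ and $\mathbb Ezz^\top=mm^\top+V^2$. If $z'=\mathrm{Round}(m',V')$ uses the same stream, then*

$$\big\|\mathbb Ezz'^\top-mm'^\top-VV'\big\|_*\le12\,\mathbb E_\varepsilon\big|\varepsilon^\top(V^2-V'^2)\varepsilon\big|+4\,\|Vm-V'm'\|,$$

*where $\mathbb E_\varepsilon$ is the uniform average over $\{\pm1\}^d$.*

### 3.3 Online trust region with memory

In round $t$ a learner plays a unit vector $z_t\in\mathbb R^d$. It then sees and earns

$$f_t(z_1,\dots,z_t)=\sum_{i,j=0}^{t-1}z_{t-i}^\top P_t^{ij}z_{t-j}+2\sum_{i=0}^{t-1}(p_t^i)^\top z_{t-i},$$

whose coefficients are fixed before play. The unit ball reduces to the sphere by adding one coordinate that the rewards ignore.

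Write $g_t(z)=f_t(z,\dots,z)=z^\top G_tz+2p_t^\top z$ with $G_t$ symmetric. Suppose that for some $\tau\ge1$ and all $t$,

$$\sum_{i,j}\|P_t^{ij}\|_{(k)}\le L_2,\quad\sum_{i,j}(i+j)\|P_t^{ij}\|_{(k)}\le\tau L_2,\quad\sum_i\|p_t^i\|\le L_1,\quad\sum_ii\,\|p_t^i\|\le\tau L_1.\tag{4}$$

Let $L=L_2+L_1/\sqrt k$ and $\eta=\frac1{15L}\sqrt{k/(\tau T)}$. Using the same stream in every round, the learner plays

$$z_t=\mathrm{Round}(m_t,V_t),\qquad(m_t,V_t)=\mathrm{Smooth}\Big(\eta\sum_{j<t}G_j,\ \eta\sum_{j<t}p_j\Big).\tag{5}$$

**Theorem 4.** *Under (4), the rule (5) satisfies*

$$\max_{\|z\|=1}\sum_{t=1}^Tg_t(z)-\mathbb E\sum_{t=1}^Tf_t(z_1,\dots,z_t)\le60\big(\sqrt k\,L_2+L_1\big)\sqrt{\tau T}.$$

Each round takes one eigendecomposition, the solution of one monotone scalar equation, and at most $2d$ rejection trials in expectation.

**Corollary 5.** *Consider the OTR problem of Ghai et al. The decisions lie in the ball of radius $D$ in $\mathbb R^d$. The reward in each round $t\ge H$ is a quadratic in the last $H$ decisions, whose matrix and vector have entries of magnitude at most $R$. For $T\ge2H$, the minimax regret is*

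$$\Theta\Big(R\big(D^2d\,H^{5/2}+D\sqrt d\,H^{3/2}\big)\sqrt T\Big).$$

Ghai et al. state the bound $O(RD^2d^{5/2}H^{3/2}\sqrt T)$. By Cor. 5, the exponent of $H$ there should be $5/2$. Their Lipschitz estimate counts $d$ entries in a row that has $dH$. The correction does not change the form of their main theorem.

## 4 Algorithm and Main Theorem

Let $d=d_wd_v+1$. For $z\in\mathbb R^d$, let $M(z)$ be $D$ times the $d_w\times d_v$ matrix formed from the first $d-1$ coordinates of $z$. The state under the fixed policy $M(z)$ is an affine function $b_t+\Psi_tz$. The algorithm tracks this function exactly, with no truncation.

> **Algorithm 1: Moment-rounding generator**
>
> Set $k=\max\{2,\lceil\log_4r\rceil\}$, $L_2=\sqrt2\,\xi\Gamma^2W^2$, $L_1=\xi\Gamma^2WC_u$, $\tau=2/\gamma$, and $\eta$ as in Sec. 3.3. Initialize $S,s,b_1,\Psi_1$ to zero and fix one random stream.
>
> For $t=1,\dots,T$:
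> 1. Compute $z_t=\mathrm{Round}(\mathrm{Smooth}(S,s))$ and play $w_t=M(z_t)v_t$.
> 2. Observe $u_t$ and $Q_t$.
> 3. Update $S\leftarrow S+\eta\Psi_t^\top Q_t\Psi_t$ and $s\leftarrow s+\eta\Psi_t^\top Q_tb_t$.
> 4. Set $b_{t+1}=Ab_t+Bu_t$, and define $\Psi_{t+1}z=A\Psi_tz+CM(z)v_t$.

**Theorem 6.** *Under Assumptions A–D, Alg. 1 satisfies*

$$\mathrm{Regret}_T\le120\,\frac{\xi\kappa^2\beta^2}{\gamma^{5/2}}\;W\big(W\sqrt k+C_u\big)\sqrt T,\qquad k=\max\{2,\lceil\log_4r\rceil\}.$$

For costs of bounded rank, no dimension appears in the bound. The number of features never appears, so we can also compete with policies of unbounded history at no cost in $\log T$.

**Corollary 7.** *Fix $D_0>0$ and $\gamma_0\in(0,1)$. With suitable features, the bound of Thm. 6 holds with $W=D_0C_u/\gamma_0$ against all policies $w_t=\sum_{i\ge1}M^{[i]}u_{t-i}$ with $\|M^{[i]}\|_F\le D_0(1-\gamma_0)^{i-1}$.*

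Every linear dynamic generator that starts from rest and forms a stable loop with the plant has this form for some $D_0,\gamma_0$. Both statements are proved in App. D.

## 5 Lower Bounds

**Theorem 8.** *There are absolute constants $c,c'>0$ such that the following holds. Let $d_x\ge6$, $d_w\ge\lfloor d_x/3\rfloor$, $d_u,H,\kappa\ge1$, $\gamma\in(0,1/2]$ and $\beta,\xi,D,C_u>0$. Let $T\ge2H+c'\gamma^{-1}\log d_x$. There is a system satisfying Assumption B on which every generator, for some sequence satisfying Assumptions A, C and D with $r=d_x$, has*

$$\mathrm{Regret}_T\ge c\,\frac{\xi\kappa^2\beta^2}{\gamma^{5/2}}\;W\big(W\sqrt{\log d_x}+C_u\big)\sqrt T$$

*against $\Pi_{D,H}$, where $W=D\sqrt H\,C_u$.*

Together with Thm. 6, this proves (1). Holding a random cost fixed for $1/\gamma$ rounds would let the generator react within the block. We instead choose costs whose random part telescopes over a block, leaving a function of the state at the start of the block.

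The next result shows that Assumption D cannot be dropped.

**Proposition 9.** *For every $H$ there is a system with scalar state, $C=1$ and $Q_t=1$, and a static feedback controller with $\|u_t\|\le2$, with the following property. On every run, every generator has regret at least $\frac74T-4H(H+4)$ against $\Pi_{1,H}$, evaluated on the realized controls.*

The proofs are in App. E.

## 6 Conclusions

We have found the minimax regret of online disturbance generation and an efficient algorithm that attains it. The key fact is that a quadratic reward with memory depends only on the means and pairwise correlations of the decisions, and these can be controlled without dimension factors.

The optimal exponent of $\gamma$ when $C=I$ remains open. Prop. 9 also raises the question of what can be learned against an unknown feedback controller, when the benchmark accounts for its reaction to each comparator.

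## Appendix A. The smoothed trust region problem

We use the Daleckii–Krein formula (Bhatia, 1997, Thm. V.3.3). If $h$ is a $C^1$ scalar function, then $Y\mapsto h(Y)$ is $C^1$ on symmetric matrices. In an eigenbasis of $Y$ with eigenvalues $y_i$, its derivative $\mathrm Dh(Y)[G]$ has entries $h^{[1]}(y_i,y_j)G_{ij}$. Here $h^{[1]}$ is the divided difference, equal to $h'$ when its arguments coincide.

**Proof of Lemma 1.** Let $F(\lambda)=\operatorname{tr}N^{2k}+\|m\|^2$. Then $F'=-2\Lambda$, where

$$\Lambda=\operatorname{tr}N^{2k-1}+m^\top Km.$$

We have $\Lambda>0$ wherever $F>0$. Also $F(\lambda_{\max}(S)-k)\ge1$, and $F\to0$ as $\lambda\to\infty$. Hence $F=1$ has a unique root, which is at least $\lambda_{\max}(S)-k$. At the root,

$$0\preceq N\preceq I,\qquad0\prec K\preceq I/k.\tag{6}$$

By the implicit function theorem, the root is a $C^1$ function of $(S,s)$.

Define

$$\Phi_\lambda(S,s)=\lambda+\tfrac k{2k+1}\operatorname{tr}N^{2k+1}+s^\top Ks.$$

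Since $\partial_\lambda\Phi_\lambda=1-F$, the root minimizes $\Phi_\lambda$. Let $\Phi$ be the minimum value. Its derivative equals that of $\Phi_\lambda$ at fixed $\lambda$, which is $\langle G,N^{2k}\rangle+m^\top Gm+2p^\top m$. This is item 1. Item 2 follows from $\Phi(0,0)\le\Phi_0(0,0)=0$. For a unit vector $z$,

$$2s^\top z\le s^\top Ks+z^\top K^{-1}z=s^\top Ks+2k+\lambda-z^\top Sz,$$

which gives item 3. ∎

**Proof of Lemma 2.** Dots denote derivatives along the segment $(S+\theta G,s+\theta p)$, $\theta\in[0,1]$. Considering $a\ge1/2$ and $a<1/2$ separately gives

$$a^{2k-2}\le4\big(a^{2k}+4^{-k}\big)\qquad(0\le a\le1).\tag{7}$$

Since $\operatorname{tr}N^{2k}\le1$, it follows that

$$\operatorname{tr}(N^{2k-1}G^2)\le\operatorname{tr}(N^{2k-2}G^2)\le4\|G\|_{(k)}^2\le4\delta^2.\tag{8}$$

*The multiplier and the mean.* Put $e=Gm+p$. Then $\dot m=K(e-\dot\lambda m)$, and $e^\top Ke\le\delta^2$ by (6). Differentiating $F=1$ gives

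$$\dot\lambda\Lambda=m^\top Ke+\operatorname{tr}(N^{2k-1}G).$$

By Cauchy–Schwarz and (8),

$$\dot\lambda^2\Lambda\le e^\top Ke+\operatorname{tr}(N^{2k-1}G^2)\le5\delta^2.\tag{9}$$

Therefore

$$\|\dot m\|\le k^{-1/2}\|K^{1/2}(e-\dot\lambda m)\|\le(1+\sqrt5)\,\delta/\sqrt k\le4\delta/\sqrt k.$$

*The vector $Vm$.* We have $V=h(Y)$ for $h(y)=(y/k)_+^k$, so $\dot V=\mathrm Dh(Y)[G]-\dot\lambda N^{k-1}$. Since $h'$ is nonnegative and nondecreasing, $h^{[1]}(y_i,y_j)^2\le h'(y_i)^2+h'(y_j)^2$. Thus

$$\|\mathrm Dh(Y)[G]\|_F^2\le2\operatorname{tr}(N^{2k-2}G^2)\le8\delta^2.\tag{10}$$

Next we show that $\|N^{k-1}m\|^2\le2\Lambda$. Work in an eigenbasis of $Y$, and let $a_i$ be the eigenvalues of $N$.

- If $a_i\ge1/2$, then $a_i^{2k-2}m_i^2\le2a_i^{2k-1}$.
- If $0<a_i<1/2$, then $y_i>0$, so $a_i^{2k-2}\le4^{1-k}\le1/(2k)\le K_{ii}$.

Summing over $i$ proves the claim. With (9) and (10), the derivative of $Vm$ has norm at most $(\sqrt8+\sqrt{10}+4/\sqrt2)\delta\le9\delta$. Integration gives the first two bounds of the lemma.

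*The matrix terms.* Let $\bar h=(h^2+4^{-k})^{1/2}$ and $U=\bar h(Y)=(V^2+4^{-k}I)^{1/2}$. Since $|\bar h^{[1]}|\le|h^{[1]}|$, the bound (10) also holds for $\bar h$. By (7),

$$\bar h'(y_i)^2=\frac{a_i^{4k-2}}{a_i^{2k}+4^{-k}}\le4a_i^{2k}\le4a_i^{2k-1}.$$

Hence $\|\dot U\|_F\le\sqrt8\,\delta+2|\dot\lambda|\sqrt\Lambda\le8\delta$. The endpoint values therefore satisfy $\|U-U'\|_F\le8\delta$.

Let $(\alpha_i,e_i)$ and $(\alpha_j',e_j')$ be orthonormal eigensystems of $V$ and $V'$. Let $\bar\alpha_i$ and $\bar\alpha_j'$ be the corresponding eigenvalues of $U$ and $U'$. Let $E$ be either $VV'-V'^2$ or $V^2-V'^2$. Then $e_i^\top Ee_j'$ equals $e_i^\top e_j'$ times $(\alpha_i-\alpha_j')\alpha_j'$ or $\alpha_i^2-\alpha_j'^2$, respectively. In both cases,

$$|e_i^\top Ee_j'|\le|\alpha_i^2-\alpha_j'^2|\,|e_i^\top e_j'|=(\bar\alpha_i+\bar\alpha_j')\,|e_i^\top(U-U')e_j'|.$$

Expand $\langle P,E\rangle=\sum_{i,j}(e_i^\top Pe_j')(e_i^\top Ee_j')$ and apply Cauchy–Schwarz:

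$$|\langle P,E\rangle|\le\|UP+PU'\|_F\,\|U-U'\|_F.$$

Finally, $\|UP\|_F^2=\|VP\|_F^2+4^{-k}\|P\|_F^2\le\|P\|_{(k)}^2$, because $\|V\|_F\le1$. The same holds for $PU'$. So $|\langle P,E\rangle|\le16\delta\|P\|_{(k)}$. ∎

## Appendix B. Rounding with shared randomness

**Proof of Lemma 3.** If either pair has $\sigma=0$, its output is deterministic and the left side of the inequality vanishes, given the marginal claims. So assume $\sigma,\sigma'>0$.

*Marginals.* Under $\varepsilon\mapsto-\varepsilon$, the function $q$ is even, while $y$ and $\phi$ are odd. Also $\mathbb E_\varepsilon q=1$ and $q\le d$. Hence $0\le\omega\le2d$ and $\mathbb E_\varepsilon\omega=1$. Each trial succeeds with probability $1/(2d)$, and the accepted sign vector has density $\omega$ with respect to the uniform distribution.

For $y\ne0$,

$$\|m+\zeta\|^2=\|m\|^2+2\sigma^2e^{-\phi}\sinh\phi+\sigma^2e^{-2\phi}=\|m\|^2+\sigma^2=1.$$

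Using $1\pm\tanh\phi=e^{\pm\phi}/\cosh\phi$, we get

$$\omega\zeta=\frac{\|y\|\,y}{\sigma\cosh\phi},\qquad\omega\zeta\zeta^\top=(1-\tanh\phi)\,yy^\top.$$

By parity, these have averages $0$ and $V^2$. This proves the marginal claims.

*Reduction to an overlap.* Primes denote the functions (3) for the second pair. Consider the first trial that at least one pair accepts. It is uniform on the region $\theta<\max(\omega,\omega')$. So the event $\mathcal E$ that both pairs stop at the same index has sub-probability density

$$\mu=\min(\omega,\omega')/Z,\qquad Z=\mathbb E_\varepsilon\max(\omega,\omega'),$$

as a function of the common sign vector. Let $\Omega=\mathbb E_\varepsilon[\mu\|\zeta\|\|\zeta'\|]$.

We must compare $\mathbb E(z-m)(z'-m')^\top$ with $VV'$. By Cauchy–Schwarz, $\mathbb E\|z-m\|\|z'-m'\|\le\sigma\sigma'$. Hence $\Omega\le\sigma\sigma'$, and the complement of $\mathcal E$ contributes a matrix of nuclear norm at most $\sigma\sigma'-\Omega$.

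The event $\mathcal E$ contributes $\mathbb E_\varepsilon[\chi\,yy'^\top]$, where $\chi=\mu e^{-\phi-\phi'}/\sqrt{qq'}$, and $\chi=0$ if $qq'=0$. Since $\mu\le\sqrt{\omega\omega'}$,

$$\chi\le\sqrt{(1-\tanh\phi)(1-\tanh\phi')}\le\bar\chi:=1-\tfrac12(\tanh\phi+\tanh\phi').$$

By parity, $\mathbb E_\varepsilon[\bar\chi\,yy'^\top]=VV'$ and $\mathbb E_\varepsilon[\bar\chi\|y\|\|y'\|]=\mathbb E_\varepsilon\|y\|\|y'\|\le\sigma\sigma'$. Thus

$$\|VV'-\mathbb E_\varepsilon[\chi\,yy'^\top]\|_*\le\mathbb E_\varepsilon[(\bar\chi-\chi)\|y\|\|y'\|]\le\sigma\sigma'-\Omega.$$

Adding the two contributions,

$$\|\mathbb Ezz'^\top-mm'^\top-VV'\|_*\le2(\sigma\sigma'-\Omega).\tag{11}$$

*Bounding the overlap.* Let $q_0=\min(q,q')$ and $\Delta=|\phi-\phi'|$, which are both even. Put

$$\rho=1-\mathbb E_\varepsilon[q_0(1-\Delta)]=\tfrac12\mathbb E_\varepsilon|q-q'|+\mathbb E_\varepsilon[q_0\Delta].$$

Since $\tanh$ is 1-Lipschitz, $\min(\omega,\omega')\ge q_0(1+\tanh\phi-\Delta)$. Therefore $Z=2-\mathbb E_\varepsilon\min(\omega,\omega')\le1+\rho$.

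Since $\cosh\phi'\le e^\Delta\cosh\phi$,

$$\min(\omega,\omega')\,e^{-\phi-\phi'}=\min\Big\{\frac{qe^{-\phi'}}{\cosh\phi},\frac{q'e^{-\phi}}{\cosh\phi'}\Big\}\ge q_0(1-\tanh\phi)\,e^{-\Delta}.$$

Averaging and using parity gives $Z\Omega\ge\sigma\sigma'\,\mathbb E_\varepsilon[q_0e^{-\Delta}]\ge\sigma\sigma'(1-\rho)$. So $(1+\rho)\Omega\ge\sigma\sigma'(1-\rho)$, which yields

$$\sigma\sigma'-\Omega\le\rho(\sigma\sigma'+\Omega)\le2\rho\,\sigma\sigma'.\tag{12}$$

*Bounding $\rho$.* By symmetry, assume $\sigma\ge\sigma'$. Let $\nu=\mathbb E_\varepsilon\big|\|y\|^2-\|y'\|^2\big|$, so that $\nu\ge\sigma^2-\sigma'^2$. We have

$$\sigma^2|q-q'|\le\big|\|y\|^2-\|y'\|^2\big|+(\sigma^2-\sigma'^2)q',$$

and hence $\sigma^2\,\mathbb E_\varepsilon|q-q'|\le2\nu$.

Now $\sinh\phi=(Vm)^\top\varepsilon/(\sigma^2\sqrt q)$. The function $\operatorname{arsinh}$ is 1-Lipschitz, and $|\operatorname{arsinh}(ax)-\operatorname{arsinh}x|\le|\log a|$ for $a>0$. So wherever $q_0>0$,

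$$\Delta\le\frac{|(Vm-V'm')^\top\varepsilon|}{\sigma^2\sqrt q}+2\log\frac\sigma{\sigma'}+\frac12\Big|\log\frac q{q'}\Big|.$$

Multiply by $q_0$ and average. For the first term, use $q_0/\sqrt q\le\sqrt q$ and Cauchy–Schwarz. For the last, use $q_0|\log(q/q')|\le|q-q'|$. This gives

$$\rho\le\mathbb E_\varepsilon|q-q'|+\frac{\|Vm-V'm'\|}{\sigma^2}+2\log\frac\sigma{\sigma'}.$$

Since $2\log x\le x-1/x$ for $x\ge1$, we have $2\sigma\sigma'\log(\sigma/\sigma')\le\sigma^2-\sigma'^2\le\nu$. Therefore $\sigma\sigma'\rho\le3\nu+\|Vm-V'm'\|$. Together with (11) and (12), this proves the lemma. ∎

## Appendix C. Regret of the OTR algorithm

**Proof of Theorem 4.** Take two pairs as in Lem. 2, with second moments $X,X'$ and roundings $z,z'$. Then $\|m-m'\|\le3\delta$, so

$$|\langle P,X-X'\rangle|\le(6+16)\,\delta\|P\|_{(k)}=22\,\delta\|P\|_{(k)}.\tag{13}$$

Let $E=V^2-V'^2$. Taking $P=E$ in Lem. 2 gives $\|E\|_F\le16\sqrt{17/16}\,\delta\le17\delta$. Also $|\operatorname{tr}E|=\big|\|m\|^2-\|m'\|^2\big|\le6\delta$. Hence

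$$\mathbb E_\varepsilon|\varepsilon^\top E\varepsilon|\le\big((\operatorname{tr}E)^2+2\|E\|_F^2\big)^{1/2}\le25\delta.$$

The error in Lem. 3 is thus at most $336\delta$. Write

$$\mathbb Ezz'^\top-X'=\big(\mathbb Ezz'^\top-mm'^\top-VV'\big)+(m-m')m'^\top+\big(VV'-V'^2\big).$$

Bounding the three terms gives

$$|\langle P,\mathbb Ezz'^\top-X'\rangle|\le(336+3+16)\,\delta\|P\|_{(k)}=355\,\delta\|P\|_{(k)}.\tag{14}$$

*The cost of memory.* The pairs $(m_t,V_t)$ are deterministic. By (4), Lem. 2 applies to rounds $t$ and $t'$ with $\delta=\eta L|t-t'|$. Passing through $X_{t-j}$ and using (13) and (14),

$$|\langle P_t^{ij},\mathbb Ez_{t-i}z_{t-j}^\top-X_t\rangle|\le377\,\eta L\,(i+j)\|P_t^{ij}\|_{(k)}.$$

Also $\|m_{t-i}-m_t\|\le4\eta Li/\sqrt k$. Let $\bar g_t=\langle G_t,X_t\rangle+2p_t^\top m_t$. By (4),

$$|\mathbb Ef_t-\bar g_t|\le\eta L\tau\big(377L_2+8L_1/\sqrt k\big)\le377\,\eta\tau L^2.\tag{15}$$

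*The potential.* Let $\Phi^{(t)}$ be the value of $\Phi$ at the argument of $\mathrm{Smooth}$ in (5). Integrate item 1 of Lem. 1 along the update of round $t$. At fraction $\theta$ of the update, apply (13) and Lem. 2 with $\delta=\theta\eta L$. This gives

$$\Phi^{(t+1)}-\Phi^{(t)}\le\eta\bar g_t+\eta\int_0^1\theta\eta L\big(22L_2+8L_1/\sqrt k\big)\,d\theta\le\eta\bar g_t+11\eta^2L^2.$$

Sum over $t$ and use items 2 and 3. For every unit vector $z$,

$$\sum_tg_t(z)\le\sum_t\bar g_t+\frac{2k}\eta+11\eta L^2T.$$

With (15), the regret is at most $2k/\eta+388\,\eta\tau L^2T\le60L\sqrt{k\tau T}$. ∎

*Precision.* Suppose each $(m_t,V_t)$ is replaced by a deterministic moment pair within $1/T$ of it, in Euclidean and Frobenius norm. Then $mm'^\top+VV'$ changes by $O(1/T)$ in nuclear norm, and the bound of Lem. 3 changes by $O(1/T)$. The regret bound grows by $O(L_1+L_2)$. It therefore suffices to find $\lambda$ by bisection and renormalize.

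## Appendix D. Applying the OTR algorithm to control costs

**Proof of Theorem 6.** For $1\le i<t$, define $\Psi_{t,i}z=A^{i-1}CM(z)v_{t-i}$. Unrolling the dynamics gives

$$x_t=b_t+\sum_{i=1}^{t-1}\Psi_{t,i}z_{t-i},\qquad\Psi_t=\sum_{i=1}^{t-1}\Psi_{t,i}.$$

Assumptions A and B give $\|b_t\|\le\Gamma C_u$ and $\|\Psi_{t,i}\|\le\kappa\beta W(1-\gamma)^{i-1}$. Hence

$$\sum_i\|\Psi_{t,i}\|\le\Gamma W,\qquad\sum_ii\,\|\Psi_{t,i}\|\le\Gamma W/\gamma.$$

The term $b_t^\top Q_tb_t+u_t^\top R_tu_t$ cancels in the regret. The rest of $c_t$ has the form $f_t$, with

$$P_t^{ij}=\Psi_{t,i}^\top Q_t\Psi_{t,j},\qquad p_t^i=\Psi_{t,i}^\top Q_tb_t,$$

and with zero coefficients at lag $0$. These are fixed before play by Assumption D. Since $r\le4^k$,

$$\|P_t^{ij}\|_{(k)}\le\|\Psi_{t,i}\|\,\|Q_t\|_{(k)}\,\|\Psi_{t,j}\|\le\sqrt2\,\xi\,\|\Psi_{t,i}\|\|\Psi_{t,j}\|.$$

So (4) holds with the constants of Alg. 1, and Alg. 1 is the rule (5). The map $z\mapsto M(z)$ sends the unit sphere onto $\{\|M\|_F\le D\}$. Thm. 4 now bounds the regret by

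$$60\,\xi\Gamma^2W\big(\sqrt{2k}\,W+C_u\big)\sqrt{2T/\gamma},$$

which is at most the stated bound. ∎

**Proof of Corollary 7.** Take $v_t=\big((1-\gamma_0)^{(i-1)/2}u_{t-i}\big)_{i=1}^T$, so that $\|v_t\|\le C_u/\sqrt{\gamma_0}$. The policy corresponds to the matrix with blocks $(1-\gamma_0)^{-(i-1)/2}M^{[i]}$. Its Frobenius norm is at most $D=D_0/\sqrt{\gamma_0}$. Apply Thm. 6. ∎

## Appendix E. Lower bounds

Let $\varepsilon_{j,i}$ be independent uniform signs, and let $Z_i=\sum_{j=1}^n\varepsilon_{j,i}$. Khintchine's inequality (Szarek, 1976) gives $\mathbb E|Z_1|\ge\sqrt{n/2}$, and likewise $\mathbb E\max(Z_1,Z_2)=\frac12\mathbb E|Z_1-Z_2|\ge\sqrt n/2$.

For $n\ge7$ and $2\le d_0\le e^{n/3}$, Orabona and Pál (2015, Thm. 7) show that $\mathbb E\max_{i\le d_0}Z_i\ge0.09\sqrt{n\log d_0}-2\sqrt n$. Averaging the last two bounds with weights $4/5$ and $1/5$ gives, in this range,

$$\mathbb E\max_{i\le d_0}Z_i\ge0.018\sqrt{n\log d_0}.\tag{16}$$

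**Proof of Theorem 8.** We distinguish two cases.

- *Case I:* $C_u\le W\sqrt{\log d_x}$. Set $W'=W$.
- *Case II:* $C_u>W\sqrt{\log d_x}$. Set $W'=C_u$, so that $W'\ge W$.

In each case it suffices to obtain the larger of the two terms in the theorem.

*The system.* Let $d_0=\lfloor d_x/3\rfloor\ge2$. The state has three blocks $x^{(1)},x^{(2)},x^{(3)}\in\mathbb R^{d_0}$, and any remaining coordinates stay zero. With $a=1-2\gamma\ge0$, the dynamics are

$$x^{(1)}_{t+1}=ax^{(1)}_t+\beta\iota_t,\qquad x^{(2)}_{t+1}=ax^{(2)}_t+\kappa\gamma x^{(1)}_t,\qquad x^{(3)}_{t+1}=ax^{(3)}_t+\gamma x^{(2)}_t.$$

In Case I, the input $\iota_t$ consists of the first $d_0$ coordinates of $w_t$. In Case II, $\iota_t=w_{t,1}e_1+u_{t,1}e_2$, where $e_i$ are the standard basis vectors. The controller plays $u_t=C_ue_1$.

We have $A=\Sigma(aI+\gamma J)\Sigma^{-1}$, where $J$ is the block shift and $\Sigma=\operatorname{diag}(I,\kappa I,\kappa I)$. Since $\|aI+\gamma J\|\le1-\gamma$, Assumption B holds. The additional condition $\|A\|\le\beta$ of Ghai et al. holds whenever $\beta\ge\kappa$.

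*The costs.* Let $\ell=\lfloor1/\gamma\rfloor\ge1/(2\gamma)$ and $n=\lfloor(T-H)/\ell\rfloor$. For large $c'$ we have $n\ge\gamma T/4$, and (16) applies. Block $j\le n$ consists of the $\ell$ rounds starting at $t_j=H+1+(j-1)\ell$. Set $R_t=0$ throughout, and $Q_t=0$ outside the blocks.

Let $F_j(x)=(x^{(3)})^\top E_jx^{(3)}$, where

$$E_j=\operatorname{diag}(\varepsilon_{j,1},\dots,\varepsilon_{j,d_0})\ \text{ in Case I},\qquad E_j=\varepsilon_{j,1}(e_1e_2^\top+e_2e_1^\top)\ \text{ in Case II}.$$

Write $|x|^2=\|x^{(2)}\|^2+\|x^{(3)}\|^2$. In round $t=t_j+i$, with $0\le i<\ell$, define

$$x^\top Q_tx=\frac\xi2|x|^2+\frac\xi{12}\Big[(\ell-i)F_j(x)-(\ell-i-1)F_j(Ax)\Big].$$

We have $\|(Ax)^{(3)}\|\le|x|$ and $\|(Ax)^{(3)}-x^{(3)}\|\le\sqrt5\,\gamma|x|$. So $|F_j(x)-F_j(Ax)|\le2\sqrt5\,\gamma|x|^2$, and the bracket has magnitude at most $(1+2\sqrt5)|x|^2\le6|x|^2$. Thus $0\preceq Q_t\preceq\xi I$.

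No input enters the third block directly, so $F_j(Ax_t)=F_j(x_{t+1})$ on every trajectory. The brackets therefore telescope, and the total reward is

$$\frac\xi2\sum_{t\text{ in blocks}}|x_t|^2+\frac{\xi\ell}{12}\sum_{j=1}^nF_j(x_{t_j}).\tag{17}$$

*The generator's reward.* The state $x_{t_j}$ is independent of $E_j$, so the second sum in (17) has mean zero.

Write $x_t=b_t+\hat x_t$, where $b_t$ is driven by the controls and $\hat x_t$ by the disturbances. These parts occupy disjoint coordinates, so $|x_t|^2=|b_t|^2+|\hat x_t|^2$. The impulse responses from $\iota$ to the second and third blocks are nonnegative scalars, with sums $\Gamma/4$ and $\Gamma/8$. Since $\|w_t\|\le W$,

$$|\hat x_t|^2\le\tfrac5{64}\Gamma^2W^2.\tag{18}$$

*The comparators' rewards.* For $t>H$, the feature $v_t$ is constant and has norm $W/D$. So for each unit vector $e$, some policy in $\Pi_{D,H}$ plays $w_t=We$ for all $t>H$. We use $e\in\{e_1,\dots,e_{d_0}\}$ in Case I, and $e=\pm e_1$ in Case II.

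The steady state $x_\infty=b_\infty+\hat x_\infty$ of such a policy attains equality in (18). Moreover,

$$F_j(x_\infty)=\tfrac1{64}\Gamma^2W^2\varepsilon_{j,i}\ \text{ in Case I with }e=e_i,\qquad F_j(x_\infty)=\pm\tfrac1{32}\Gamma^2WC_u\,\varepsilon_{j,1}\ \text{ in Case II}.$$

By Assumption B, $\|\hat x_t\|\le\Gamma W$ and $\|b_t\|\le\Gamma W'$. For $t>H$, it also gives

$$\|\hat x_t-\hat x_\infty\|\le2\Gamma W(1-\gamma)^{t-H-1},\qquad\|b_t-b_\infty\|\le\Gamma W'(1-\gamma)^{t-H-1}.$$

In Case I we have $b_t=0$, and in Case II the value $F_j(x_t)$ is bilinear in $\hat x_t$ and $b_t$. Consequently,

$$|\hat x_\infty|^2-|\hat x_t|^2\le4\Gamma^2W^2(1-\gamma)^{t-H-1},\qquad|F_j(x_{t_j})-F_j(x_\infty)|\le6\Gamma^2WW'(1-\gamma)^{(j-1)\ell}.$$

Since $(1-\gamma)^\ell\le e^{-1/2}$, these errors contribute at most $c_1\xi\Gamma^2WW'/\gamma$ to (17), for an absolute constant $c_1$.

*Conclusion.* Averaged over the signs, the regret is at least

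$$\frac{\xi\Gamma^2WW'}\gamma\Big(\frac{\bar Z}{1536}-c_1\Big).$$

Here $\bar Z=\mathbb E\max_{i\le d_0}Z_i\ge0.018\sqrt{n\log d_0}$ in Case I, and $\bar Z=\mathbb E|Z_1|\ge\sqrt{n/2}$ in Case II. For large $c'$, the first term in the parentheses is at least twice the second. Since $n\ge\gamma T/4$, and $\log d_0$ is within a constant factor of $\log d_x$, the average has the claimed order. Some fixed choice of signs is at least as bad as the average. ∎

*The case $C=I$.* Let $d_x\ge2$, $A=(1-\gamma)I$, $B=0$ and $u_t=C_ue_1$. Set $Q_t=0$ for $t\le H$. For $t>H$, set $Q_t=\frac\xi2(I+E_t)$, with independent diagonal sign matrices $E_t$. Since $\|x_t\|\le W/\gamma$, any generator earns at most $\frac{\xi W^2}{2\gamma^2}(T-H)$ in expectation. The comparator that plays $We_i$ earns at least

$$\frac{\xi W^2}{2\gamma^2}\Big(T-H+\sum_{t>H}(E_t)_{ii}-\frac8\gamma\Big).$$

By (16), the regret is $\Omega(\xi W^2\gamma^{-2}\sqrt{T\log d_x})$ for all large $T$.

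**Proof of Corollary 5.** For the upper bound, rescale to the unit ball and add the extra coordinate. Each block $P_t^{ij}$ then has Frobenius norm at most $RD^2d$. Apply Thm. 4 with $k=2$, $L_2=2RD^2dH^2$, $L_1=RD\sqrt d\,H$ and $\tau=2H$.

For the lower bound we follow the delay construction of Kumar et al. (2023). Starting at round $H$, form $n=\Theta(T/H)$ blocks of length $\ell=\lceil H/2\rceil$, each with an independent sign $\varepsilon_j$. Let $a_t=\sum_{i=\ell-1}^{H-1}\mathbf 1^\top z_{t-i}$. In block $j$, one instance uses the reward $\varepsilon_jRa_t^2$, and a second instance uses $\varepsilon_jRa_t$. Any leftover rounds have zero reward.

Every decision in $a_t$ is made before $\varepsilon_j$ is revealed, so the learner's expected reward is zero. The sum defining $a_t$ has at least $H/2$ terms. Hence the best of the points $0$ and $\pm D\mathbf 1/\sqrt d$ earns, in expectation, $\Omega(\ell\sqrt n\,RD^2dH^2)$ in the first instance and $\Omega(\ell\sqrt n\,RD\sqrt d\,H)$ in the second. Since $\ell\sqrt n=\Theta(\sqrt{HT})$, the larger of the two gives the claim. ∎

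**Proof of Proposition 9.** Let $\delta=1/(4H)$, $R_t=0$, and

$$x_{t+1}=\tfrac12x_t+u_{t,2}+w_t,\qquad u_t=(1,-\delta x_t).$$

We show by induction that $|x_t|\le\bar x:=2\sqrt H(1-\delta)$. If this holds through round $t$, then the controls so far have squared norm at most $1+\delta$. Hence $|w_t|\le\|v_t\|\le\sqrt H(1+\delta/2)$, and

$$|x_{t+1}|\le(\tfrac12-\delta)\bar x+\sqrt H(1+\tfrac\delta2)=\sqrt H\big(2-\tfrac52\delta+2\delta^2\big)\le\bar x.$$

So the generator earns at most $T\bar x^2\le(4H-\frac74)T$.

Now consider the two policies $\pm M$, where every block of $M$ is $(H^{-1/2},0)$. On the realized controls, their states are $b_t\pm\hat x_t$, with $\hat x_t\ge2\sqrt H(1-2^{-(t-H-1)})$ for $t>H$. The average of their total rewards is at least $\sum_t\hat x_t^2\ge4H(T-H-4)$. Subtracting the generator's reward proves the claim. ∎
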